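# When Do the Few Inform the Many? Sharp Shelf-Life Thresholds for Elites on Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A small elite supplies most of the original content on social media, and it is smaller when content lasts longer. Ramachandran and Chaintreau introduced perishable public goods to explain this, but their theorems do not show that the model produces an elite. We prove that it does, for identical users with polynomial costs on undirected networks.

Let $\ell$ be the suitably normalized logarithm of the shelf life. We find two thresholds, both sharp in $\ell$ as the number of users $n$ and then the degree $d$ tend to infinity. On a random $d$-regular network, equal sharing is stable up to $\ell\sim\sqrt d/2$. Past that point, *every* stable equilibrium leaves almost all the work to $O(n\ln d/d)$ users. On an Erdős–Rényi network, the long-run (potential-maximizing) equilibria change much earlier, at $\ell\sim\sqrt{(\ln d)/2}$. They jump from nearly equal sharing to an elite of about $2n\ln d/d$ users. This elite is unpredictable: an observer who misses a fixed fraction of the links, chosen at random, cannot list $n/d^{\delta}$ users, for any fixed $\delta>0$, who account for a non-vanishing share of the effort.

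## 1 Introduction

Most users of a social network read and forward what a few others have found. Ramachandran and Chaintreau [17] measured this on Twitter through the *90%-volume originators*, the fraction of an audience responsible for 90% of the volume. That fraction is tiny, and it decreases with the shelf life of the content. They proposed a game in which users pay to search for news, share it with their neighbors, and benefit until it expires.

They proved that the equilibrium is unique for short-lived content. For long-lived content on symmetric graphs, they showed that simultaneous best responses move away from equal sharing. This second result does not exhibit an elite. It applies also to the complete graph, where equal sharing is the only equilibrium. Their evidence for an elite came from simulations, and three questions remained. At what shelf life does an elite take over? How large is it? Can one tell who will belong to it?

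We answer these questions in their model, on undirected networks. The answers depend on the shelf life $\tau$ through one number $\ell$, which equals $2\ln\tau$ for quadratic costs. Our contributions are the following.

1. **Stability alone forces specialization.** Take a network of degeneracy at most $d$ in which each link lies in at most $t$ triangles. Once $\ell\gg\sqrt d+t$, every stable equilibrium puts almost all effort on mutually non-adjacent cliques. For locally tree-like networks of large maximum degree $d$, we reduce the condition to $\ell\ge(1+\varepsilon)\sqrt d/2$. Random regular networks show that the constant $1/2$ is optimal, and on them the elite has $O(n\ln d/d)$ members (Section 3).

2. **In the long run the elite appears much earlier, and abruptly.** A natural noisy adjustment process selects the maximizers of a potential. On every triangle-free network of large average degree $d$, these are specialized once $\ell\ge(1+\varepsilon)\sqrt{2\ln d}$. On Erdős–Rényi networks the exact threshold is $\ell\sim\sqrt{(\ln d)/2}$. There the 90%-volume originators drop from about $0.9$ of the population to about $1.8\ln d/d$ (Section 4).

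3. **The size of the elite is predictable, but its membership is not.** Above the Erdős–Rényi threshold, a random 99% of the links and unlimited computation do not suffice to shortlist a non-vanishing part of the long-run elite (Section 5).

| Network (large $d$) | Equilibria | Specialized above $\ell\approx$ | Just below that value | Elite size |
|---|---|---|---|---|
| Large girth, degrees $\le d$ | all stable | $\sqrt d/2$ | depends on the graph | depends on the graph |
| Random $d$-regular | all stable | $\sqrt d/2$ | equal sharing is stable | $\le 7n\ln d/d$ |
| Triangle-free, average degree $\le d$ | long-run | $\sqrt{2\ln d}$ | not determined here | depends on the graph |
| $G(n,d/n)$ | long-run | $\sqrt{(\ln d)/2}$ | nearly equal sharing | $\sim 2n\ln d/d$ |

To our knowledge, these are the first sharp thresholds for a "law of the few" among identical users with convex costs on a network they do not choose.

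## 2 Perishable public goods model

### 2.1 Effort and Equilibrium

Let $G$ be a simple undirected graph on a set $V$ of $n$ users, with adjacency matrix $A$. Write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. For a vector $x$ and a set $S$, let $x(S)=\sum_{i\in S}x_i$, and let $x_S$ agree with $x$ on $S$ and vanish elsewhere.

As in [17], user $i$ chooses a discovery rate $y_i\ge0$ and receives
$$U_i=1-e^{-\tau\,y(N[i])}-\frac{y_i^{\alpha+1}}{\alpha+1},$$
where $\tau>0$ is the shelf life and $\alpha>0$. We rescale by setting
$$z_i=\frac{\tau y_i}{\alpha},\qquad \ell=\frac{\alpha+1}{\alpha}\ln\tau-\ln\alpha ,$$
and call $z_i$ the *effort* of $i$. Her share of all original content is $z_i/z(V)$.

The utility $U_i$ is strictly concave in $y_i$ and has positive slope at $0$. Hence $z$ is a Nash equilibrium exactly when
$$\ln z_i+z(N[i])=\ell\qquad\text{for all } i. \tag{1}$$
In particular, $0<z_i\le\max\{\ell,1\}$ and $z_i\le e^\ell$.

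The solutions of (1) are the critical points of the potential
$$\Phi(z)=\sum_i z_i(1+\ell-\ln z_i)-\tfrac12 z^\top(\mathrm{Id}+A)z .$$
Substituting (1) shows that, for any equilibrium $z$ and any $J\subseteq V$,
$$\Phi(z)-\Phi(z_{V\setminus J})=z(J)+\tfrac12 z_J^\top(\mathrm{Id}+A)z_J. \tag{2}$$

We also use the function
$$\Psi(a)=\max_{b\ge0}\{b(1+a-\ln b)-b^2/2\}.$$
The maximizer $w=w(a)$ solves $w+\ln w=a$. We have $\Psi=w+w^2/2$ and $\Psi'=w\le\max\{a,1\}$. So $\Psi$ is convex and strictly increasing, and $\Psi(a)\sim a^2/2$ as $a\to\infty$.

Let $\mathrm{ind}(G)$ be the independence number. Placing effort $w(\ell)$ on each member of a largest independent set gives
$$\max\Phi\ge \mathrm{ind}(G)\,\Psi(\ell). \tag{3}$$

### 2.2 Stable and Long-Run Equilibria

**Definition 1.** An equilibrium $z$ is *stable* if $M=\mathrm{Id}+A+\mathrm{diag}(1/z_i)$ is positive semidefinite.

Put $u_i=z_i/(1+z_i)$ and $U=\mathrm{diag}(u_i)$, so that $M=U^{-1}+A$. The best-response map has Jacobian $-UA=\mathrm{Id}-UM$, and the continuous-time best-response dynamics has Jacobian $-UM$. An equilibrium that violates Definition 1 is therefore linearly unstable under both dynamics. Our results about all stable equilibria thus cover those that are stable under the simultaneous updating of [17]. Conversely, if $M$ is positive definite, then $z$ is asymptotically stable in continuous time.

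**Definition 2.** A *long-run equilibrium* is a global maximizer of $\Phi$ on $[0,\infty)^V$.

The potential tends to $-\infty$ at infinity and has infinite inward slope at the boundary. So maximizers exist and are interior. The Hessian of $\Phi$ is $-M$, so they are stable equilibria.

The name comes from the following process. Efforts move on a grid of mesh $\zeta$. Each user steps up at a rate equal to her marginal benefit $\tau e^{-\tau y(N[i])}$, and down at a rate equal to her marginal cost $y_i^\alpha$. With $k_i=z_i/\zeta$, detailed balance holds for the weights
$$\Big[\prod_i\frac{(e^\ell/\zeta)^{k_i}}{k_i!}\;\exp\Big(\frac{z(V)}2-\frac{z^\top(\mathrm{Id}+A)z}{2\zeta}\Big)\Big]^{\alpha}.$$
By Stirling's formula, these equal $\exp(\frac\alpha\zeta(\Phi(z)+o(1)))$ on bounded sets as $\zeta\to0$. They are at most $\exp(\frac\alpha\zeta\Phi(z)+\frac\alpha2z(V))$ everywhere. The stationary law therefore concentrates on the long-run equilibria.

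**Definition 3.** The *elite* of an equilibrium is $E=\{i:z_i>3\}$, and the *crowd* is $C=V\setminus E$.

**Conventions.** Throughout, $L=\ln d$ and $\nu=n/d$, and $\varepsilon\in(0,1)$ is fixed. For random networks, "with high probability" (whp) refers to $n\to\infty$ with $d$ fixed and sufficiently large. From here on, $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$. They are uniform in $\ell$, in the equilibrium, and in all sufficiently large $n$.

We quote three facts about random graphs.

- **(F1)** In $G(n,d/n)$ and in the uniformly random $d$-regular graph, $\mathrm{ind}(G)=(2+o(1))L\nu$ whp [11, 12].
- **(F2)** The random $d$-regular graph has smallest eigenvalue at least $-2\sqrt d$ whp [9].
- **(F3)** In both models, whp no edge lies in two triangles. The expected number of cycles of any fixed length is bounded as $n\to\infty$ (see [19] for the regular case).

## 3 Stability and Specialization

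### 3.1 Specialization on Every Network

Suppose that every edge of $G$ lies in at most $t$ triangles. Stability limits how much a user can receive from small contributors.

**Lemma 1.** *Let $z$ be stable, and let $J\subseteq N(i)$ satisfy $z_j\le c$ for all $j\in J$. Then*
$$z(J)\le(1+1/z_i)\,(1+(t+1)c).$$
*In particular, $z(N(i)\cap C)\le(3t+4)(1+1/z_i)$, which is at most $4t+6$ when $i\in E$.*

*Proof.* Let $s=z(J)$ and $v=z_J-u_is\,e_i$, where $e_i$ is the $i$th unit vector. Each member of $J$ has at most $t$ neighbors in $J$. Hence
$$0\le v^\top Mv=\sum_{j\in J}(z_j+z_j^2)+z_J^\top Az_J-u_is^2\le s+(t+1)cs-u_is^2 .$$
Since $1/u_i=1+1/z_i$, the claim follows. ∎

By (1), each $i\in C$ has $z(N(i))\ge\ell-3-\ln3\ge\ell-5$. Multiply by $z_i$, sum over $C$, and apply Lemma 1 to the members of $E$. This gives, for every stable equilibrium,
$$(\ell-5)\,z(C)\le z_C^\top Az_C+(4t+6)\,z(E). \tag{4}$$

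A graph is *$d$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $d$. Hubs of any degree are allowed.

**Theorem 2 (Stable Equilibria Are Specialized).** *Let $G$ be $d$-degenerate, $d\ge1$, with every edge in at most $t$ triangles. Let $z$ be a stable equilibrium.*

*(a) Every component of $G[E]$ is a clique, which we call a team. The total effort of a team lies between $\ell-\ln\ell-4t-6$ and $\ell$.*

*(b) If $\ell>2\sqrt d+8t+15$, then*
$$z(C)\le\frac{4t+6}{\ell-2\sqrt d-8t-15}\;z(E).$$

*Proof.* (a) Suppose $G[E]$ has an induced path on three vertices. The vector $v=(1,-\sqrt2,1)$ on this path has $v^\top Mv\le\frac{16}3-4\sqrt2<0$, which contradicts stability. So all components are cliques. If $i$ belongs to the team $Q$, then (1) gives $z(Q)=\ell-\ln z_i-z(N(i)\cap C)$. Now use $3<z_i\le\ell$ and Lemma 1.

(b) Orient $G$ so that all out-degrees are at most $d$. Charge each edge of $G[C]$ to an endpoint of larger effort if that effort exceeds $d^{-1/2}$, and otherwise to its tail. Let $s_i$ be the total effort at the far ends of the edges charged to $i$.

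If $z_i\le d^{-1/2}$, then $s_i\le d\cdot d^{-1/2}=\sqrt d$. If $d^{-1/2}<z_i\le3$, then Lemma 1 with $c=z_i$ gives
$$s_i\le1+1/z_i+(t+1)(1+z_i)\le\sqrt d+4t+5 .$$
Hence $z_C^\top Az_C=2\sum_{i\in C}z_is_i\le(2\sqrt d+8t+10)\,z(C)$. Insert this into (4). ∎

The dependence on $t$ cannot be removed. The $m\times m$ rook's graph has degree $2m-2$, smallest eigenvalue $-2$, and $t=m-2$. At $\ell=2t+3$, the profile $z\equiv1$ is a stable equilibrium on it, and its elite is empty.

### 3.2 The Exact Threshold on Tree-Like Networks

Lemma 1 tests stability on stars. Testing it on deep trees gives the optimal constant, through an inequality of Alon–Boppana type.

**Lemma 3.** *For each $\gamma\in(0,\frac12)$ there are $g$ and $d_0$ with the following property. Let $d\ge d_0$, and let $G$ have maximum degree at most $d$ and girth greater than $g$. If $u\in(0,1]^V$ and $\mathrm{diag}(1/u_i)+A\succeq0$, then*
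$$u^\top Au\le(\tfrac12+\gamma)\sqrt d\;u(V).$$

*Proof.* The Catalan numbers satisfy $\mathrm{Cat}_k^{1/k}\to4$. Fix $k\ge1$ with $\mathrm{Cat}_k(\frac12+\gamma)^{2k}>1$, and put $g=2k+1$ and $\beta=(\frac12+\gamma)\sqrt d$.

The hypotheses pass to induced subgraphs, so consider a counterexample with the fewest vertices. Let $h=Au$. Deleting vertex $i$ changes $u^\top Au-\beta u(V)$ by $u_i(\beta-2h_i)$. By minimality, $h_i>\beta/2$ for every $i$. Testing semidefiniteness on $u_{N(i)}-u_ih_ie_i$ gives $u_ih_i\le1$.

Consider the random walk with transition probabilities $P_{ij}=A_{ij}u_j/h_i\le2/\beta$. It has the stationary law $\pi_i=u_ih_i/(u^\top Au)$. The entropy of one stationary step is $\mathbb E_\pi\ln h-\mathbb E_\pi\ln u$, and this is at most $\ln d$. By Jensen's inequality,
$$\mathbb E_\pi\ln h\ge-\ln\mathbb E_\pi(1/h)=\ln\frac{u^\top Au}{u(V)}>\ln\beta .$$
Together these give
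$$\mathbb E_\pi\ln(uh)\ge\ln(\beta^2/d)=2\ln(\tfrac12+\gamma). \tag{5}$$

Let $W_{ij}=A_{ij}\sqrt{u_iu_j}$, so that $W\succeq-\mathrm{Id}$. The ball of radius $k$ around any vertex $i$ induces a tree. The corresponding principal submatrix of $W$ has a symmetric spectrum, and hence norm at most $1$. Therefore $(W^{2k})_{ii}\le1$.

Classify the closed walks of length $2k$ from $i$ by their sequence of distances from $i$. These sequences correspond to the $\mathrm{Cat}_k$ rooted plane trees $\mathcal T$ with $k$ edges. The walks of type $\mathcal T$ correspond to the homomorphisms $\varphi:\mathcal T\to G$ that send the root to $i$ and send no vertex to the image of its grandparent. Such a walk has weight
$$\prod_{(a,b)}u_{\varphi(a)}u_{\varphi(b)}=\prod_{(a,b)}P_{\varphi(a)\varphi(b)}\;u_{\varphi(a)}h_{\varphi(a)},$$
where the products run over parent–child pairs of $\mathcal T$.

Now draw $\varphi$ at random: the root from $\pi$, and each child from its parent according to $P$. Let $\mathcal N$ be the event that no vertex has the same image as its grandparent. Then $\Pr(\mathcal N)\ge q:=1-2k/\beta$. Let
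$$Y=-\sum_{(a,b)}\ln\big(u_{\varphi(a)}h_{\varphi(a)}\big)\ge0 .$$
The walks of type $\mathcal T$ contribute $\mathbb E[e^{-Y}1_{\mathcal N}]$ to $\sum_i\pi_i(W^{2k})_{ii}$. Each $\varphi(a)$ has law $\pi$, so Jensen's inequality and (5) give
$$\mathbb E[e^{-Y}1_{\mathcal N}]\ge\Pr(\mathcal N)\,e^{-\mathbb EY/\Pr(\mathcal N)}\ge q\,(\tfrac12+\gamma)^{2k/q}.$$
Summing over $\mathcal T$ yields $\mathrm{Cat}_k\,q\,(\frac12+\gamma)^{2k/q}\le1$. As $d\to\infty$ we have $q\to1$, which contradicts the choice of $k$. ∎

**Theorem 4 (Collapse of the Crowd).** *There are $g=g(\varepsilon)$ and $d_0=d_0(\varepsilon)$ such that the following holds for $d\ge d_0$. Suppose no edge of $G$ lies in two triangles, and deleting a set $X$ of users leaves maximum degree at most $d$ and girth greater than $g$. If $\ell\ge(1+\varepsilon)\sqrt d/2$, then every stable equilibrium satisfies*
$$z(C)\le\frac4\varepsilon\Big(\frac{10\,z(E)}{\ell}+|X|\Big).$$

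*Proof.* Let $\theta=d^{-1/4}$ and $B=\{i\notin X:z_i\le\theta\}$. On $B$ we have $u_i\le z_i\le(1+\theta)u_i$. Lemma 3, applied to $G[B]$ with $\gamma=\varepsilon/8$, gives
$$z_B^\top Az_B\le(1+\theta)^2(1+\tfrac\varepsilon4)\tfrac{\sqrt d}2\,z(C).$$

Every other edge of $G[C]$ has an endpoint $i\in C\setminus B$. If $z_i>\theta$, then $z(N(i)\cap C)\le14/\theta$ by Lemma 1. If $z_i\le\theta$, then $i\in X$, and (1) gives $z_i\,z(N(i))\le z_i(\ell-\ln z_i)\le\theta\ell+1\le\ell/2$.

So these edges add at most $28d^{1/4}z(C)+\ell|X|$ to $z_C^\top Az_C$. For large $d$,
$$z_C^\top Az_C+5z(C)\le(1+\tfrac\varepsilon2)\tfrac{\sqrt d}2\,z(C)+\ell|X|\le(1-\tfrac\varepsilon4)\,\ell\,z(C)+\ell|X| .$$
Now apply (4) with $t=1$. ∎

**Corollary 5 (Law of the Few on Random Regular Networks).** *For $d\ge d_0(\varepsilon)$, a uniformly random $d$-regular network whp has both of the following properties.*

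*(a) For every $\ell\le(1-\varepsilon)\sqrt d/2$, the equal-effort equilibrium is stable, and $M$ is positive definite.*

*(b) For every $\ell\ge(1+\varepsilon)\sqrt d/2$ and every stable equilibrium, the elite has at most $7n\ln d/d$ members and supplies a share of at least $1-44/(\varepsilon\ell)$ of all effort.*

*Proof.* (a) The common effort $\sigma$ solves $\ln\sigma+(d+1)\sigma=\ell$. The left side is increasing, and for large $d$ it exceeds $\ell$ at $\sigma=1/(2\sqrt d)$. Hence $1/\sigma>2\sqrt d$, and $M\succ0$ by (F2).

(b) By (F3) we may take $t=1$, so teams have at most three members. There are at most $\mathrm{ind}(G)$ teams, so (F1) gives the bound on $|E|$.

By (1), $z(N[i])\ge\ell-\ln\ell\ge\ell/2$ for all $i$. Summing over $i$ gives $z(V)\ge n\ell/(2d+2)$. Let $X$ be the set of users on cycles of length at most $g$. By (F3), whp $|X|\le n/(2d+2)\le z(V)/\ell$. Theorem 4 now gives $z(C)\le44\,z(V)/(\varepsilon\ell)$. ∎

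So, above the critical window, there is no stable state of moderate inequality. Equal sharing gives way directly to a vanishing elite, although all users have the same payoff function and the same degree.

## 4 Specialization in the Long Run

### 4.1 Triangle-Free Networks

A long-run equilibrium must also beat distant profiles. This replaces the scale $\sqrt d$ by $\sqrt{\ln d}$, whatever the degree distribution.

**Theorem 6 (Early Specialization).** *Let $d\ge d_0(\varepsilon)$, and let $G$ be triangle-free with average degree at most $d$. If $\ell\ge(1+\varepsilon)\sqrt{2\ln d}$, then every long-run equilibrium satisfies $z(C)\le\frac{20}{\varepsilon\ell}\,z(V)$.*

*Proof.* We first show that $z(V)>n/(d+1)$. Turán's bound $\mathrm{ind}(G)\ge n/(d+1)$, together with (1)–(3) and Jensen's inequality, gives
$$\frac{n\Psi(\ell)}{d+1}\le\Phi(z)=\sum_iz_i\Big(1+\frac{\ell-\ln z_i}2\Big)\le z(V)\Big(1+\frac\ell2+\frac12\ln\frac n{z(V)}\Big).$$
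The right side increases with $z(V)$ on $(0,n]$. So $z(V)\le n/(d+1)$ would imply $\Psi(\ell)\le1+\frac12(\ell+\ln(d+1))$. This is false, because $\Psi(\ell)\sim\ell^2/2$ and $\ell^2/2\ge L$.

Next fix $i\in C$. Compare $z$ with the profile $z_{V\setminus N[i]}+w(\ell)e_i$, whose potential is $\Phi(z_{V\setminus N[i]})+\Psi(\ell)$. By maximality, (2), and the absence of triangles,
$$\Psi(\ell)\le z(N[i])+z_i\,z(N[i])+\tfrac12\sum_{j\in N(i)}z_j^2 .$$
Here $z(N[i])=\ell-\ln z_i$ and $z_i\,z(N[i])\le3\ell+1$.

Multiply by $z_i$ and sum over $i\in C$. By Lemma 1 with $t=0$, the last terms add up to
$$\tfrac12\sum_jz_j^2\,z(N(j)\cap C)\le2\sum_jz_j(1+z_j)\le4\ell\,z(V).$$
Let $s=z(C)/z(V)$, which we may assume is positive. By Jensen's inequality and the first paragraph,
$$\sum_{i\in C}z_i\ln\frac1{z_i}\le z(C)\ln\frac n{z(C)}\le z(V)\,s\Big(L+1+\ln\frac1s\Big).$$
Since $s\ln(1/s)\le1$, we obtain
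$$s\,\big(\Psi(\ell)-L-4\ell-2\big)\le4\ell+1 .$$
Finally, $\ell^2/2-L\ge(1-(1+\varepsilon)^{-2})\ell^2/2\ge3\varepsilon\ell^2/8$. So for large $d$ the bracket is at least $\varepsilon\ell^2/4$, and $s\le20/(\varepsilon\ell)$. ∎

### 4.2 Diffuse Effort on Erdős–Rényi Networks

From now on $G\sim G(n,p)$ with $p=d/n=1/\nu$. Write $\deg_S(i)=|N(i)\cap S|$.

**Lemma 7.** *Whp $G$ has at most $(d+1)n/2$ edges and satisfies the following.*

*(R1) Every set that induces maximum degree at most $2$ has at most $(2+o(1))L\nu$ members.*

*(R2) For all nonempty $S\subseteq T\subseteq V$,*
$$1_S^\top A1_T\ge\frac{|S||T|}\nu-4|T|\sqrt{\frac{|S|}\nu\ln\frac{en}{|T|}} .$$

*(R3) For every set $S$ of size $K\nu$ with $K\le L-5\ln L$,*
$$\frac1n\sum_{i\notin S}L^{-\deg_S(i)}\le(1+1/L)\,e^{-K(1-1/L)} .$$

*Proof.* The edge count follows from Chernoff's bound.

(R1) Let $s=\lceil(2+L^{-1/2})L\nu\rceil$. A set of at least $s$ vertices with induced maximum degree at most $2$ contains an $s$-set spanning at most $s$ edges. The number of edges in a fixed $s$-set is binomial with mean $\mu$, where $\mu/s\to L+\sqrt L/2$ as $n\to\infty$. It is at most $s$ with probability at most $e^{-\mu}(e\mu/s)^s$. Since $\binom ns\le e^{sL}$, the union bound is $\exp(-s(\sqrt L/2-O(\ln L)))$, which tends to $0$.

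(R2) The left side is a sum of independent variables in $[0,2]$, with mean $(|S||T|-|S|)/\nu$. It falls more than $x$ below its mean with probability at most $\exp(-x^2\nu/(4|S||T|))$. Take
$$x=\sqrt{12}\,|T|\sqrt{(|S|/\nu)\ln(en/|T|)}.$$
For $|T|=k$ the probability is then at most $(en/k)^{-3k}$, and there are at most $(en/k)^{2k}$ pairs $(S,T)$. The sum $\sum_k(en/k)^{-k}$ tends to $0$. For $\nu\ge4$, replacing $\sqrt{12}$ by $4$ absorbs the term $|S|/\nu$.

(R3) For fixed $S$ the summands are independent and lie in $[0,1]$. Their sum has mean at most $\mu=ne^{-K(1-1/L)}$, and $\mu\ge L^5\nu$. By Chernoff's bound, the sum exceeds $(1+1/L)\mu$ with probability at most $e^{-L^3\nu/3}$. There are at most $e^{L^2\nu}$ sets $S$. ∎

The next lemma shows that, among profiles made of small efforts, inequality costs potential. Fix
$$\theta=L^{-1/6},\qquad\rho=28\sqrt\theta=o(1),\qquad a=\ell+L .$$

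**Lemma 8.** *Assume (R2). Let $x\in[0,\theta]^V$ be nonzero, and put*
$$b=\frac{x(V)}\nu,\qquad\kappa=\sum_i\frac{x_i}{x(V)}\ln\frac{nx_i}{x(V)}\ge0 .$$
*Then, for large $d$,*
$$\Phi(x)/\nu\le3+b\,\big(a-(1-\rho)\kappa\big)-(1-\rho)\,b^2/2. \tag{6}$$
*If moreover $b\le3L$, then*
$$\Phi(x)/\nu\le\Psi\big(a+\rho-(1-\rho)\kappa\big). \tag{7}$$

*Proof.* Let $\xi=nx_i/x(V)$ for a uniformly random user $i$. Then $\mathbb E\xi=1$ and $\mathbb E[\xi\ln\xi]=\kappa$. Since $\xi\ln(1+1/\xi)\le1$,
$$\mathbb E[\xi\ln(1+\xi)]\le1+\kappa. \tag{8}$$
The tail $F(r)=\Pr(\xi>r)$ is a probability density on $[0,\infty)$. Gibbs' inequality against the density $(1+r)^{-2}$ gives
$$\int F\ln\frac1F\le2\int F(r)\ln(1+r)\,dr\le2\,\mathbb E[\xi\ln(1+\xi)]\le2+2\kappa .$$
By Jensen's inequality, $\int F\sqrt{\ln(e/F)}\le\sqrt{3(1+\kappa)}$.

Let $S_r=\{i:x_i>r\}$ and $\Gamma=\int_0^\theta\sqrt{|S_r|/\nu}\,dr$. We have $x=\int1_{S_r}\,dr$, and the sets $S_r$ are nested. So (R2) yields
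$$x^\top Ax\ge b^2\nu-8\Gamma\int|S_r|\sqrt{\ln\frac{en}{|S_r|}}\,dr\ge b^2\nu-14\,\Gamma b\nu\sqrt{1+\kappa}.$$
Also $-\sum_ix_i\ln x_i=b\nu(L-\ln b-\kappa)$. Therefore
$$\Phi(x)/\nu\le b\big(1+a-\ln b-\kappa+7\Gamma\sqrt{1+\kappa}\big)-b^2/2. \tag{9}$$

By Cauchy–Schwarz, $\Gamma\le\sqrt{\theta b}$. So $7\Gamma\sqrt{1+\kappa}\le\frac72\sqrt\theta\,(b+1+\kappa)$. Together with $b(2-\ln b)\le3$, this turns (9) into (6).

Now let $b\le3L$, and put $r_0=d^{-1/2}$. On $S_{r_0}$ we have $\xi\ge\sqrt d/(3L)$, so $\ln(1+\xi)\ge L/3$. By (8), $x(S_{r_0})/\nu\le9(1+\kappa)$. Applying Cauchy–Schwarz separately on $[0,r_0]$ and $[r_0,\theta]$ gives
$$\Gamma\le\sqrt{r_0b}+3\sqrt{\theta(1+\kappa)}\le4\sqrt{\theta(1+\kappa)} .$$
So $7\Gamma\sqrt{1+\kappa}\le\rho(1+\kappa)$, and (7) follows from (9) and the definition of $\Psi$. ∎

### 4.3 The Sharp Threshold

Each new team adds about $\ell^2/2$ to the potential. It also suppresses the effort of its neighbors, which makes the crowd less equal and so costs potential. The proof shows that this trade-off is optimized only at its two extremes.

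**Theorem 9 (From Equal Sharing to an Elite).** *Let $d\ge d_0(\varepsilon)$ and $G\sim G(n,d/n)$. Whp the following holds for every $\ell$ and every long-run equilibrium $z$.*

*(a) If $\ell\le(1-\varepsilon)\sqrt{(\ln d)/2}$, then effort is shared almost equally:*
$$\sum_i\Big|\frac{z_i}{z(V)}-\frac1n\Big|=o(1).$$

*(b) If $\ell\ge(1+\varepsilon)\sqrt{(\ln d)/2}$, then there is an independent set $I$ of $(2+o(1))\,n\ln d/d$ users, each exerting effort $(1-o(1))\ell$, such that $z(I)=(1-o(1))\,z(V)$.*

*In particular, the 90%-volume originators are a fraction $0.9-o(1)$ of the users in case (a), and $(1.8+o(1))\ln d/d$ in case (b).*

*Proof.* Assume (F1), (F3) and the conclusions of Lemma 7. Since $z$ is stable, Lemma 1 and Theorem 2(a) apply with $t=1$.

**Step 1: decomposition.** Split the crowd into $B=\{i:z_i\le\theta\}$ and $D=C\setminus B$. Let $m$ be the number of teams. Teams have at most three members, so (R1) gives
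$$m\le|E|\le(2+o(1))L\nu .$$
By Lemma 1,
$$z(N(i)\cap C)\le14/\theta\qquad\text{for all } i\in E\cup D. \tag{10}$$
Thus $G[D]$ has maximum degree at most $14/\theta^2$, and
$$|D|\le(1+14/\theta^2)\,\mathrm{ind}(G)=O(L^{4/3}\nu).$$
In particular $B$ is nonempty. Let $x=z_B$, with $b$ and $\kappa$ as in Lemma 8.

We bound $\Phi(z)$ by discarding nonpositive interaction terms. A user in $D$ contributes at most $z_i(1+\ell-\ln z_i)\le1+3|\ell|$. A team $Q$ contributes at most $\ell z(Q)-z(Q)^2/2\le\ell^2/2$, since $\ln z_i>1$ on $E$. Hence
$$\Phi(z)\le\Phi(x)+(1+3|\ell|)\,|D|+m\ell^2/2. \tag{11}$$

By (1), $\Phi(x)=x(V)+x^\top(\mathrm{Id}+A)(z-x/2)\ge0$. So (6) implies
$$b\le(2+o(1))\,(L+\max\{\ell,0\}). \tag{12}$$

**Step 2: large contributors make the crowd unequal.** Choose $S\subseteq E\cup D$ as large as possible subject to $|S|\le(L-5\ln L)\nu$, and write $|S|=K\nu$. Then
$$S=E\cup D\qquad\text{or}\qquad K=(1-o(1))L. \tag{13}$$
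Let $\pi_i=x_i/x(V)$ for $i\in B$. By (10), $\sum_i\pi_i\deg_S(i)\le14K/(\theta b)$. By Jensen's inequality and (R3),
$$-\kappa-\ln L\sum_{i\in B}\pi_i\deg_S(i)=\sum_{i\in B}\pi_i\ln\frac{L^{-\deg_S(i)}}{n\pi_i}\le\frac1L-K\Big(1-\frac1L\Big).$$
Since $\ln L/(\theta\sqrt L)=o(1)$, we conclude that
$$b\ge\sqrt L\quad\Longrightarrow\quad\kappa\ge(1-o(1))K-1/L. \tag{14}$$

**Step 3: proof of (a).** By (12) we have $b\le3L$, so (7) applies.

Consider the constant profile with value $w/d$, where $w=w(a-\rho)\le2L\le\rho d$. By the bound on the number of edges, its potential divided by $\nu$ is at least
$$w(1+a-\ln w)-w^2/2-w^2/d\ge\Psi(a-\rho).$$
Hence
$$\Phi(z)/\nu\ge\Psi(a-\rho). \tag{15}$$

Suppose first that $\ell\le-\ln L$. Then every $z_i\le e^\ell\le\theta$, so $x=z$. Comparing (7) with (15) gives $(1-\rho)\kappa\le2\rho$. Pinsker's inequality bounds the sum in (a) by $\sqrt{2\kappa}=o(1)$.

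Now suppose that $\ell>-\ln L$. Then $|\ell|\le(1-\varepsilon)\sqrt{L/2}$ and $a=(1+o(1))L$. In both cases of (13), $m\le(2+o(1))K\nu$ and $|D|=O(L^{1/3})K\nu$. Since $(1-\varepsilon)^2<1-\varepsilon$, inequality (11) gives, for large $d$,
$$\Phi(z)/\nu\le\Phi(x)/\nu+(1-\varepsilon)KL/2. \tag{16}$$
If $b<\sqrt L$, then (6) bounds the right side by $O(L^{3/2})+(1-\varepsilon)L^2/2$. This contradicts (15). So $b\ge\sqrt L$, and (14) applies.

Put $r=\min\{(1-\rho)\kappa,\,a\}$. By (14) and the bound $K\le a$,
$$K\le(1+o(1))\,r+2/L .$$
Use (7), then $\Psi'\le2L$ on $(-\infty,a+\rho]$, and then the convexity of $\Psi$ on $[0,a]$:
$$\Phi(x)/\nu\le\Psi(a-r)+o(L)\le\Psi(a)-\frac ra\big(\Psi(a)-\Psi(0)\big)+o(L).$$
Here $(\Psi(a)-\Psi(0))/a=(1+o(1))L/2$. On the other hand, (15) gives $\Phi(z)/\nu\ge\Psi(a)-o(L)$. Combining these bounds with (16),
$$(1-o(1))\,r\le(1-\varepsilon)K+o(1)\le(1-\varepsilon+o(1))\,r+o(1).$$

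Thus $r=o(1)$, and so $\kappa=o(1)$ and $K=o(1)$. By (13), $S=E\cup D$. Therefore $z(V\setminus B)\le K\nu\sqrt L=o(b\nu)$. Pinsker's inequality applied to $x$ completes the proof of (a).

**Step 4: proof of (b).** Write $m=kL\nu$. By (13), $K\ge(\min\{k,1\}-o(1))L$. If $b\ge\sqrt L$, then (14) gives
$$a-(1-\rho)\kappa\le\ell+\big((1-k)_++o(1)\big)L .$$
Maximizing (6) over $b$ and using $\ell^2\ge L/2$, we get
$$\Phi(x)/\nu\le\tfrac12(1-k)_+^2L^2+o(L\ell^2).$$
If $b<\sqrt L$, the same bound follows directly from (6).

The term $(1+3\ell)|D|$ in (11) is $O(\ell L^{4/3}\nu)=o(L\ell^2\nu)$. By (3) and (F1), $\Phi(z)\ge(1-o(1))L\ell^2\nu$. Dividing (11) by $L\ell^2\nu/2$ therefore gives
$$2-o(1)\le k+\frac{2}{(1+\varepsilon)^2}\,(1-k)_+^2 .$$
On $[0,1]$ the right side is convex in $k$, so there it is at most $\max\{2(1+\varepsilon)^{-2},1\}<2$. Hence $k>1$, and then $k\ge2-o(1)$.

Let $I$ be the set of users who form a team alone. This set is independent, and $2m-|E|\le|I|\le|E|$. So $|I|=(2+o(1))L\nu$ and $|E\setminus I|=o(L\nu)$. By Theorem 2(a), each member of $I$ has effort $(1-o(1))\ell$. By (12), the remaining effort is at most
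$$\ell\,|E\setminus I|+3|D|+b\nu=o(L\ell\nu).$$
This proves (b). The statement about originators follows from (a), from (b), and from the bound $z_i\le\ell$ in case (b). ∎

For quadratic costs, the threshold is $\ln\tau\sim\sqrt{(\ln d)/8}$.

## 5 Who joins the elite?

Below the threshold, the shares of effort can be predicted, up to a vanishing total error, without looking at the network. Above it, seeing almost all of the network is not enough.

Let $G'$ be obtained from $G$ by hiding each edge independently with probability $\eta$. A *predictor* is any rule that maps $G'$ to a shortlist $T\subseteq V$. It may depend on all parameters, and its running time is unrestricted. We allow shortlists of $n/d^\delta$ users, far more than the size of the elite.

**Theorem 10 (The Elite Is Unpredictable).** *Fix $\varepsilon,\eta,\delta,q\in(0,1)$. Let $d$ be sufficiently large in terms of these, and let $G\sim G(n,d/n)$. For every predictor with $|T|\le n/d^{\delta}$, whp the following holds: for all $\ell\ge(1+\varepsilon)\sqrt{(\ln d)/2}$, every long-run equilibrium of $G$ satisfies $z(T)\le2q\,z(V)$.*

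*Proof.* We may assume that $q<\min\{\delta,\eta\}$. By Theorem 9(b), there is a deterministic integer $s=(2-o(1))L\nu$ with the following property. Whp, every equilibrium in question has an independent $s$-set whose members exert effort $(1-o(1))\ell$ each and together carry a share $1-o(1)$.

Put $j=\lceil qs\rceil$. Let $P$ be the probability that some independent $s$-set of $G$ has at least $j$ members in $T$. It suffices to show that $P\to0$.

The observed graph $G'$ has law $G(n,p')$ with $p'=(1-\eta)p$. Given $G'$, its non-edges are non-edges of $G$ independently, each with probability $(1-p)/(1-p')$. Let $Z$ count the $s$-sets that are independent in $G'$ and have at least $j$ members in $T$. Then
$$P\le\mathbb E Z\cdot\Big(\frac{1-p}{1-p'}\Big)^{\binom s2}.$$

Let $Y$ count the ordered pairs of independent $s$-sets of $G'$, possibly equal, that share at least $j$ members. Assign to each set counted by $Z$ one of its $j$-subsets inside $T$. Two sets with the same assignment form a pair counted by $Y$. By Cauchy–Schwarz,
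$$Z^2\le\binom{\lfloor n/d^\delta\rfloor}{j}\,Y .$$
The right side does not involve the predictor. Using $(\mathbb EZ)^2\le\mathbb EZ^2$ and summing over the overlap $r$,
$$P^2\le\binom{\lfloor n/d^\delta\rfloor}{j}\sum_{r=j}^s\binom ns\binom sr\binom n{s-r}(1-p)^{2\binom s2}(1-p')^{-\binom r2}.$$

Write $r=\omega s$, and recall that $ps=(2-o(1))L$. Up to additive errors $o(1)$, the logarithms of the six factors, divided by $sL$, are at most
$$q(1-\delta),\qquad1,\qquad0,\qquad1-\omega,\qquad-2,\qquad(1-\eta)\omega^2 .$$
Their sum is the convex function $f(\omega)=q(1-\delta)-\omega+(1-\eta)\omega^2$. At the endpoints of $[q,1]$,
$$f(q)=q\big((1-\eta)q-\delta\big)<0,\qquad f(1)=q(1-\delta)-\eta<0 .$$
So for large $d$ we have $P^2\le s\,e^{-csL}$ with $c=c(q,\delta,\eta)>0$. This tends to $0$ as $n\to\infty$. ∎

The bound on $P$ is the same for all predictors, so the theorem also covers randomized ones.

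## 6 Related Work

Three lines of research bear on these results.

**(1) Public goods on fixed networks.** Bramoullé and Kranton [5] tied specialized equilibria to maximal independent sets. Their costs are linear, so many users can contribute exactly zero. In the perishable model everyone contributes, and concentration has to be proved quantitatively.

Bramoullé, Kranton and D'Amours [6] analyzed linear best responses through a potential and the lowest eigenvalue. Section 2 adapts their approach, and our potential is the familiar mean-field free energy of a repulsive lattice gas. For linear best responses with strong spillovers, Misiak and Dziubiński [15] show that stable active sets are disjoint cliques. The first half of Theorem 2(a) is the same kind of forbidden-subgraph argument.

For nonlinear responses, Allouch [1], Ramachandran and Chaintreau [17], and Cheng, Deng and Ma [7] give sufficient conditions for uniqueness. Those conditions do not describe how effort is distributed when they fail.

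**(2) Elites and equilibrium selection.** Galeotti and Goyal [13] derived the law of the few from strategic link formation, which is absent here. Selecting potential maximizers through small noise is standard; see Blume [3]. Boncinelli and Pin [4] study stochastic stability in the best-shot game, where the outcome depends on the form of the noise. For a fixed graph and $\ell\to\infty$, the link between our potential and maximum independent sets is that of Motzkin and Straus [16]. Theorem 9 finds the finite shelf life at which this structure takes over, and shows that nearly equal sharing prevails until then.

**(3) Spectra and independent sets of sparse graphs.** Lemma 3 is close in spirit to the weighted Alon–Boppana bound of Srivastava and Trevisan [18], which also uses a stationary walk that rarely backtracks. Its entropy step follows Alon, Hoory and Linial [2]. The passage from sets to vectors through level sets, in Lemma 8, follows the Kahn–Szemerédi method [10]. The overlap count in Theorem 10 is of the kind used by Coja-Oghlan and Efthymiou [8] and in the overlap-gap literature surveyed by Gamarnik [14]. Here it limits the information in a partly observed network, with no restriction on the algorithm.

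## 7 Conclusion

Perishable public goods do generate elites, without any difference in costs and without strategic linking. On random regular networks of large degree, a vanishing elite becomes unavoidable at $\ell\sim\sqrt d/2$. On Erdős–Rényi networks it is selected in the long run from $\ell\sim\sqrt{(\ln d)/2}$. Its size is then determined to first order, while its membership depends on almost every link. For long-run equilibria on these networks, this proves the dichotomy between predictable short-lived content and unpredictable long-lived content that was proposed in [17].

The results have limits. The thresholds are sharp for $\ln\tau$ rather than for $\tau$. The error terms in Section 4 decay slowly with $d$, so the constants should not be read as forecasts for a particular platform. Long-run selection refers to the stationary law of the process in Section 2.2, and we make no claim about how quickly that law is reached. Directed networks and unequal costs are not covered. It also remains open whether the constant in Theorem 6 can be lowered to the Erdős–Rényi value, which is half as large.
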